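# Stability Analysis of Nonlinear Networked Control Systems by the Mean Gain of the Communication Links

Claude

*Autonomous unpublished manuscript*

*Abstract*— We study a nonlinear networked control system (NCS) whose links act as time-varying delays, under the element-wise bounds of Delavar, Tavassoli and Beheshti. Their linear matrix inequalities (LMIs) use the largest delay of each link. We prove a condition for global exponential stability that contains theirs and uses the time profile of the delays. It leads to a test on one matrix, the mean gain of the network. For plants that are slow enough relative to the network, this test suffices even for unbounded stationary ergodic delays, under an exponential moment condition. For periodic delays and under an explicit side condition, the test is optimal for slow plants. For the robot arm benchmark, the certified control cycle rises from 0.79 ms to 1.05 ms with the same matrices, and to 1.86 ms when the linear error dynamics are also used.

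## I. INTRODUCTION

In an NCS, latency, sampling and packet loss all make the data in the loop older than the current state. This age is rarely close to its maximum, since it drops whenever a fresh packet arrives. An analysis that uses only the maximum can therefore lose a great deal.

Nonlinear NCSs are analyzed as hybrid systems in [3], [4], [5], and by Lyapunov–Krasovskii functionals in [2]. The result of [2] is improved in [1] by bounding each state variable separately. All of these works restrict the largest delay or transmission interval. Average conditions are known for transmission intervals [6], [7] and for bounded delays in linear systems [8]. Rapidly varying periodic delays in linear systems are averaged in [9], [10]. For nonlinear systems with Poisson-type transmission times, sufficient conditions in terms of mean rates are given in [11], [12].

Thus the idea of averaging is not new. Our contribution is to identify which average decides stability under the assumptions of [1]. It is the mean of the solution of a matrix integral equation, and in general it is not determined by the mean delays. We prove the following.

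- Theorem 1 gives global exponential stability under bounded time-varying delay bounds. It contains the main theorem of [1].
- Theorem 2 is a test on the mean gain with an explicit remainder and no decision variables. It needs a sign pattern that [1] also imposes in its case study.
- Theorem 3 removes the remainder and the sign pattern for sufficiently slow plants. It allows unbounded stationary ergodic delays with an exponential moment condition.
- Theorem 4 is a converse for periodic delays. Beyond the threshold, and under a side condition, some admissible slow plant has a nonzero periodic solution.

*Notation*: A bar denotes the element-wise absolute value, and $|\cdot|$ is the Euclidean norm. The relations $\le$, $<$ and quotients of vectors are element-wise, while $\succ$, $\succeq$ refer to definiteness. We write $\mathrm{He}(A)=A+A^\top$, $\rho(A)$ for the spectral radius, $\mathbf 1$ for the vector of ones and $*$ for a symmetric block.

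## II. NETWORK INDUCED DELAY

The closed loop with $q$ delay channels is

$$\dot x=f(t,x,x_{d_1},\dots,x_{d_q}),\qquad x_{d_k}(t)=x(t-d_k(t))\in\mathbb R^n. \tag{1}$$

The delays $d_k\ge0$ are measurable. The function $f$ is measurable in $t$ and continuous in the other arguments. Solutions are in the Carathéodory sense, and relations between derivatives hold almost everywhere. The non-networked system is $\dot x=f_0(t,x):=f(t,x,\dots,x)$.

*Assumption 1:* There are $h>0$ and measurable functions $r_k:\mathbb R\to[0,h]$ with $d_k(t)\le r_k(t)$.

In [1] the $r_k$ are constants. A sampled link has instead a sawtooth bound, and a link with outages has a bound that is large only occasionally. The times at which channel $k$ can reach back to time $\theta$ form the set

$$J_k(\theta)=\{t\ge\theta:\ t-r_k(t)\le\theta\}.$$

We call (1) *globally exponentially stable* (GES) if there are $C,c>0$ such that every solution, from every initial time $t_0$, satisfies $|x(t)|\le Ce^{-c(t-t_0)}\max_{[t_0-h,t_0]}|x|$.

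## III. MAIN RESULTS

The next two assumptions are those of [1], where the conditions $V_1\ge0$ and $V_1(t,0)=0$ are implicit.

*Assumption 2:* There are a $C^1$ function $V_1(t,x)\ge0$ with $V_1(t,0)=0$, a symmetric matrix $S$ and matrices $W,F\ge0$ such that

$$\partial_tV_1+\nabla V_1^\top f_0\le-\bar x^\top S\bar x, \tag{2}$$

$$\overline{\nabla V_1}\le2W\bar x, \tag{3}$$

$$\overline{f_0}\le F\bar x. \tag{4}$$

*Assumption 3:* There are matrices $M_k\ge0$ with $\overline{\Gamma_k-\Gamma_{k+1}}\le M_k\,\overline{x-x_{d_k}}$, where $\Gamma_k=f(t,x,\dots,x,x_{d_k},\dots,x_{d_q})$ and $\Gamma_{q+1}=f_0$.

These bounds exclude finite escape. Put $M=\sum_kM_k$, and let $N(t,\theta)$ be the sum of those $M_k$ for which $t\in J_k(\theta)$. Summing over $k$ shows that $g=\dot x-f_0(t,x)$ satisfies

$$\bar g(t)\le\int N(t,\theta)\,\overline{\dot x}(\theta)\,d\theta \tag{5}$$

whenever $x$ is absolutely continuous on the delay intervals. Let $H$ and $\tilde H$ be the least nonnegative solutions, given by their Neumann series, of

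$$H(t)=I+\int N(t,\theta)H(\theta)\,d\theta,\qquad \tilde H(\theta)=I+\int\tilde H(t)N(t,\theta)\,dt. \tag{6}$$

The *mean gain* $K$ is the mean of $H-I$. It is taken over a period for periodic bounds and in expectation for stationary random bounds. For constant bounds,

$$K=N_0(I-N_0)^{-1},\qquad N_0=\sum_kr_kM_k, \tag{7}$$

provided that $\rho(N_0)<1$. The central condition of this paper is

$$u^\top Su>2u^\top W^\top KFu\quad\text{for all nonzero }u\ge0. \tag{8}$$

We need two lemmas. For matrices $R_k(t,\theta)$, write $\hat R(\theta)=\sum_k\int_{J_k(\theta)}R_k(t,\theta)\,dt$.

*Lemma 1:* Suppose that Assumptions 1 and 3 and inequality (4) hold. Let $R_k(t,\theta)\succeq0$ be bounded and measurable. Let $U(t,x)$ be locally Lipschitz with $0\le U\le C|x|^2$. Suppose that for some $\delta>0$ every solution satisfies, for $t\ge t_0+h$,

$$\dot U\le-\delta(|x|^2+|\dot x|^2)-\dot x^\top\hat R(t)\dot x+\sum_k\int_{t-r_k(t)}^t\dot x(\theta)^\top R_k(t,\theta)\dot x(\theta)\,d\theta. \tag{9}$$

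Then (1) is GES.

*Proof:* Consider the functional

$$V=U+\sum_k\int_{t-h}^t\int_{J_k(\theta)\cap[t,\infty)}\dot x(\theta)^\top R_k(\sigma,\theta)\dot x(\theta)\,d\sigma\,d\theta+\frac{\delta}{2h}\int_{t-h}^t(\theta-t+h)|\dot x(\theta)|^2d\theta.$$

By Fubini's theorem, the derivative of the double integrals cancels the last two terms of (9). Hence

$$\dot V\le-\delta|x|^2-\frac\delta2|\dot x|^2-\frac\delta{2h}\int_{t-h}^t|\dot x|^2.$$

Since $0\le V\le C'(|x|^2+\int_{t-h}^t|\dot x|^2)$, the functional decays exponentially. Moreover,

$$|x(t)|^2\le\int_t^\infty(|x|^2+|\dot x|^2)\le2V(t)/\delta.$$

Finally, the linear growth of $f$ and Gronwall's inequality bound $V(t_0+h)$ by a constant times $\max_{[t_0-h,t_0]}|x|^2$. □

Let $H_\gamma$ be defined like $H$, with kernel $e^{\gamma(t-\theta)}N(t,\theta)$.

*Lemma 2:* Let the $r_k$ be bounded and $T$-periodic, with finite $K$. Then $H$ and $\tilde H$ are bounded and have the same mean, and $H_\gamma$ is bounded for small $\gamma>0$.

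*Proof:* The $m$th terms of the two series integrate $N(t_0,t_1)\cdots N(t_{m-1},t_m)$, with $t_0$ and $t_m$ fixed respectively. This product is unchanged when all times are shifted by $T$, so the means agree. Boundedness follows from $H(t)\le I+M\int_{t-h}^tH$ and its analogue for $\tilde H$.

The vector $\nu=H\mathbf 1$ satisfies $\mathbf 1\le\nu\le c\mathbf 1$ for some $c$. Hence $\int N\nu\,d\theta=\nu-\mathbf 1\le(1-1/c)\nu$. The series for $H_\gamma$ therefore converges geometrically when $e^{\gamma h}(1-1/c)<1$. □

Theorem 1 of [1] asserts asymptotic stability for constant $r_k$ if there are positive diagonal $R_k,Y_1,Y_2$ and symmetric $X^{(k)}\in\mathbb R^{2n\times2n}$ such that, with $Z=[\,W+Y_1\ \ \ Y_2\,]$,

$$\begin{bmatrix}X^{(k)}&-Z^\top M_k\\ *&R_k\end{bmatrix}\succeq0,\qquad \begin{bmatrix}\mathrm{He}(Y_1F)-S&F^\top Y_2+Y_1\\ *&\sum_kr_kR_k-2Y_2\end{bmatrix}+\sum_kr_kX^{(k)}\prec0. \tag{10}$$

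Our first theorem lets the multipliers of [1] follow the network, and adds a term that transfers dissipation from one time to another.

*Theorem 1:* Let Assumptions 1–3 hold. Let $P(t)$, $Y(t)$ and $R_k(t,\theta)$ be bounded, measurable, nonnegative diagonal matrices, with $P$ Lipschitz and $R_k^{-1}$ bounded. Define

$$G(t)=\sum_kM_k\Big(\int_{t-r_k(t)}^tR_k(t,\theta)^{-1}d\theta\Big)M_k^\top,$$

$$\Phi(t)=\begin{bmatrix}\dot P-S+W^\top GW&P+F^\top Y+W^\top GY\\ *&\hat R-2Y+YGY\end{bmatrix}.$$

Then (1) is GES if, for some $\delta>0$ and almost all $t$,

$$\zeta^\top\Phi(t)\zeta\le-\delta|\zeta|^2\quad\text{for all }\zeta\ge0. \tag{11}$$

If the $r_k$ are constant and (10) holds, then (11) holds with $P=0$, $Y=Y_2$ and the same $R_k$.

*Proof:* Put $u=\bar x$, $v=\overline{\dot x}$ and $p=Wu+Yv$, and let $b$ be the right side of (5). By (4), $v\le Fu+b$. We differentiate $U=V_1+x^\top Px$ and add $2v^\top Y(Fu+b-v)\ge0$ to obtain

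$$\dot U\le u^\top(\dot P-S)u+2u^\top Pv+2v^\top Y(Fu-v)+2p^\top b.$$

Completing squares gives

$$2p^\top b\le p^\top Gp+\sum_k\int_{t-r_k(t)}^tv(\theta)^\top R_k(t,\theta)v(\theta)\,d\theta. \tag{12}$$

Since the $R_k$ are diagonal, (11) with $\zeta=(u,v)$ yields (9). Lemma 1 applies.

Now assume (10). A Schur complement gives $\sum_kr_kX^{(k)}\succeq Z^\top GZ$, so we may substitute $Z^\top GZ$ in the second LMI. All terms containing $Y_1$ then have nonnegative entries. Deleting them leaves $\Phi$ and cannot increase the quadratic form on $\zeta\ge0$. □

*Remark 1:* The LMIs (10) imply $\rho(N_0)<1$, and they imply (8) for the gain (7). Indeed, (11) and (12) with constant $v$ give

$$-u^\top Su+2u^\top W^\top N_0v+2v^\top Y_2(Fu+N_0v-v)<0$$

for nonzero $(u,v)\ge0$. First take $u=0$ and a Perron vector $v$ of $N_0$. Then take $v=(I-N_0)^{-1}Fu$.

Next we construct the multipliers from (6). They are ratios of right and left positive vectors, as in the Schur test and in the diagonal Lyapunov functions of positive systems [13].

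*Theorem 2:* Let Assumptions 1–3 hold. Suppose that $S$ has a positive diagonal part $S_d$ and nonpositive off-diagonal entries. Let constant matrices $B,K\ge0$ and a number $\tau\ge0$ satisfy, for both $X=H$ and $X=\tilde H$ and all $t<t'$,

$$X(t)\le B,\qquad\int_t^{t'}(X-I)\le(t'-t+\tau)K. \tag{13}$$

Then (1) is GES if

$$Q:=S-\mathrm{He}\big(W^\top KF+\tau S_dBF\big)\succ0. \tag{14}$$

For periodic bounds with finite mean gain, Lemma 2 gives (13) with that gain and $\tau=T$. For constant bounds one can take $\tau=0$.

*Proof:* The matrix $Q$ is positive definite with nonpositive off-diagonal entries, so $Q^{-1}\ge0$ [14]. Thus $\xi=Q^{-1}\mathbf 1>0$. Define, with an element-wise supremum,

$$m=W^\top(H-I-K)F\xi+F^\top(\tilde H-I-K)^\top W\xi,\qquad\pi(t)=\sup_{t'\ge t}\int_t^{t'}m.$$

By (13) and $Q\xi>0$,

$$0\le\pi\le\tau\,\mathrm{He}(W^\top KF)\xi\le\tau S\xi\le\tau S_d\xi.$$

The function $\pi$ is Lipschitz because $m$ is bounded. Also $\pi(t)\ge\int_t^{t'}m+\pi(t')$, so $\dot\pi\le-m$. For small $\eta>0$, put

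$$\nu(t)=H(t)(F\xi+\eta\mathbf 1),\qquad a(t)=\tilde H(t)^\top\big(W\xi+\tau S_d\xi+(1+qh)\eta\mathbf 1\big),$$

$$P=\mathrm{diag}\frac\pi\xi,\qquad Y=\mathrm{diag}\frac{a-W\xi}{\nu},\qquad R_k(t,\theta)=\mathrm{diag}\frac{M_k^\top a(t)+\eta\mathbf 1}{\nu(\theta)}.$$

These matrices are admissible in Theorem 1, and $W\xi+Y\nu=a$. The two equations (6) give

$$Ga\le\nu-F\xi,\qquad\hat R\nu\le Y\nu-\tau S_d\xi-\eta\mathbf 1.$$

Let $z=(\xi,\nu)$. The lower block of $\Phi z$ is

$$\pi+YF\xi+\hat R\nu-2Y\nu+YGa\le-\eta\mathbf 1.$$

Using $P\le\tau S_d$ and $H,\tilde H\le B$, the upper block is

$$\dot\pi-S\xi+P\nu+F^\top(a-W\xi)+W^\top Ga\le\dot\pi+m-Q\xi+O(\eta)\le-\mathbf 1+O(\eta),$$

uniformly in $t$. Fix $\eta$ so small that $\Phi z\le-\eta\mathbf 1$. The off-diagonal entries of $\Phi$ are nonnegative, and $2\zeta_i\zeta_j\le(z_j/z_i)\zeta_i^2+(z_i/z_j)\zeta_j^2$. Therefore

$$\zeta^\top\Phi\zeta\le\sum_i\frac{(\Phi z)_i}{z_i}\zeta_i^2.$$

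Since $z$ is bounded, (11) follows. □

Let $\mathcal C_\varepsilon$ be the class of systems that satisfy Assumption 3, and Assumption 2 with $(\varepsilon S,W,\varepsilon F)$. Small $\varepsilon$ means that the non-networked loop is slow relative to the network. We call this a *slow plant*. The parameter cancels from (8), whereas in (14) it multiplies $\tau$. This suggests that (8) alone suffices for slow plants. We prove this without any bound on the delays.

*Theorem 3:* Let $(r_1,\dots,r_q)$ be a measurable stationary ergodic process with values in $[0,\infty)^q$. Suppose that $\mathbb EH_\gamma(0)$ is finite for some $\gamma>0$, and that $K=\mathbb EH(0)-I$ satisfies (8). Then there are $\varepsilon_0,c>0$ for which the following holds with probability one.

For every $0<\varepsilon\le\varepsilon_0$, every system in $\mathcal C_\varepsilon$, all delays $d_k\le r_k$ and every initial function on $(-\infty,t_0]$ with Lipschitz constant $\ell>0$,

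$$|x(t)|\le C_0e^{-c\varepsilon(t-t_0)}\big(|x(t_0)|+\ell\big),\qquad t\ge t_0.$$

For given $S,W,F,M_k$, the finite number $C_0$ depends only on $\varepsilon$, $t_0$ and the realization.

*Proof:* Take $t_0=0$. By dominated convergence we can decrease $\gamma$ so that, for some $\delta>0$,

$$u^\top Su-2u^\top W^\top(\mathbb EH_\gamma-I)Fu\ge\delta|u|^2,\qquad u\ge0.$$

Put $\mu=1+\|F\|$, $\kappa(t)=\|H_\gamma(t)\|\ge1$ and $D=H_\gamma-\mathbb EH_\gamma$. Almost surely $\kappa$ is locally integrable. Below, $C$ and $c_1$ denote positive constants that are independent of $\varepsilon$, the system, the realization and the length $L$ chosen later.

A non-networked solution decays at rate at most $\varepsilon\mu$. Integrating (2) along it gives $V_1\ge\delta|x|^2/(2\mu)$. By (3), also $V_1\le\|W\||x|^2$.

*Step 1: elimination of the delays.* Define

$$\dot z=-\gamma z+|\dot x|,\qquad z(0)=\ell/\varepsilon,\qquad y=\varepsilon(F\bar x+\mu z\mathbf 1).$$

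Differentiation shows that $e^{\gamma t}y(t)$ is nondecreasing. Fix $t>0$ and set $w(\theta)=e^{\gamma(t-\theta)}H_\gamma(\theta)y(t)$. For $\theta<0$ we have $w(\theta)\ge y(0)\ge\overline{\dot x}(\theta)$. For $0\le\theta\le t$,

$$w(\theta)\ge y(\theta)+\int N(\theta,\sigma)w(\sigma)\,d\sigma,$$

and $\overline{\dot x}$ satisfies the reverse inequality by (4) and (5). Gronwall's inequality, applied to the positive part of $\overline{\dot x}-w$, gives $\overline{\dot x}\le w$. Then (5) gives $\bar g(t)\le(H_\gamma(t)-I)y(t)$. Consequently,

$$|\dot x|\le C\varepsilon\kappa(|x|+z),\qquad\dot V_1\le-\varepsilon\delta|x|^2+2\varepsilon\bar x^\top W^\top DF\bar x+C\varepsilon\kappa|x|z. \tag{15}$$

The function $U=V_1+z^2>0$ is comparable to $|x|^2+z^2$ and satisfies

$$\dot U\le C\varepsilon\kappa U. \tag{16}$$

*Step 2: one time window.* For $L\ge1$, put

$$\Lambda(t)=\int_t^{t+L}\kappa\ \ge L,\qquad\Delta(t)=\Big\|\int_t^{t+L}D\Big\|.$$

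Suppose first that $\varepsilon\Lambda(t)\le1$. The inequalities above are homogeneous, so we normalize $U(t)=1$. By (15) and (16), $x$ and $z$ are bounded by $C$ on the window, and $\int_t^{t+L}|\dot x|\le C\varepsilon\Lambda$. Freezing $x$ at time $t$ in (15), and solving the equation for $z$, we get

$$V_1|_{t+L}-V_1|_t\le-\varepsilon\delta L|x(t)|^2+C\varepsilon\Delta+C\varepsilon\Lambda z(t)+C\varepsilon^2\Lambda^2,$$

$$z(t+L)^2\le e^{-2\gamma}z(t)^2+C\varepsilon\Lambda z(t)+C\varepsilon^2\Lambda^2.$$

The terms linear in $z(t)$ total at most $\frac12(1-e^{-2\gamma})z(t)^2+C\varepsilon^2\Lambda^2$. Since $\varepsilon L\le1$, addition gives

$$U(t+L)\le1-c_1\varepsilon L+C\varepsilon\Delta+C\varepsilon^2\Lambda^2.$$

If $\varepsilon\Lambda(t)>1$, we use (16) and $L\le\Lambda$ instead. In both cases, for $\varepsilon\le\varepsilon_0$,

$$\log\frac{U(t+L)}{U(t)}\le\varepsilon\psi(t),\qquad\psi=-c_1L+C\Delta+C\Lambda\min(1,\varepsilon_0\Lambda). \tag{17}$$

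*Step 3: averaging.* The $L^1$ ergodic theorem gives $\mathbb E\Delta=o(L)$. Fix $L$ with $C\,\mathbb E\Delta\le c_1L/4$. By dominated convergence, we can then fix $\varepsilon_0$ so that $\mathbb E\psi\le-c_1L/2$. Integrating (17) over $[0,t]$, and using (16) on the first and last windows, gives

$$\log\frac{U(t+L)}{U(0)}\le\varepsilon\Big(C\Lambda(0)+C\Lambda(t)+\frac1L\int_0^t\psi\Big).$$

By Birkhoff's theorem, almost surely $\Lambda(t)=o(t)$ and $t^{-1}\int_0^t\psi\to\mathbb E\psi$. This event depends only on the $r_k$ and is invariant under time shifts. On it the claim holds with $c=c_1/8$. □

By Lemma 2, Theorem 3 also covers bounded periodic $r_k$ with finite mean gain. One gives them a uniformly random phase and uses the invariance of $\mathcal C_\varepsilon$ under time shifts.

*Corollary 1:* Let the channels be refreshed without latency at the points of independent Poisson processes, so that $d_k$ is unbounded with mean $\hat r_k$. If the LMIs (10) hold with the means $\hat r_k$ in place of the bounds $r_k$, then the conclusion of Theorem 3 holds.

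*Proof:* Take $r_k=d_k$. Then $\mathbb EN(t,\theta)=\sum_kM_ke^{-(t-\theta)/\hat r_k}$ for $\theta<t$. The factors in each term of the Neumann series depend on disjoint time intervals, so they are independent. Hence

$$\mathbb EH_\gamma=\sum_{j\ge0}\Big(\sum_k\frac{\hat r_kM_k}{1-\gamma\hat r_k}\Big)^j.$$

By Remark 1, this is finite for small $\gamma$, and (8) holds. □

*Remark 2:* Suppose that all links fail for a time $t_f$ in each period $T$ and are otherwise free of delay. Then $K=T^{-1}\int_0^{t_f}(e^{Mt}-I)\,dt$. If $S\succ0$, every $t_f$ is admissible for large $T$ and small $\varepsilon$. By contrast, (10) requires $t_f\rho(M)<1$ for every $T$ and $\varepsilon$. The improvement in the largest delay is thus unbounded.

*Remark 3:* There is also an improvement for plain sampling with period $T$. Let $n=q=1$ and $\lambda=2WF/S$. Then $K=(e^{MT}-1)/(MT)-1$. As $\lambda\to\infty$, condition (8) allows $MT\sim2/\lambda$ for slow plants. The LMIs (10) require $MT<1/(1+\lambda)$. The formula of [4], whose two parameters are here $M$ and $\lambda M$, gives $MT<\arctan(\sqrt{\lambda^2-1})/\sqrt{\lambda^2-1}\sim\pi/(2\lambda)$.

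We now turn to the converse.

*Theorem 4:* Let the $r_k$ be bounded and $T$-periodic, with finite mean gain $K$. Let a time-invariant pair $(V_*,f_*)$, with $V_*$ positive definite and $f_*$ continuous, satisfy Assumption 2. Suppose that some nonzero $u\ge0$ satisfies

$$u^\top Su<2u^\top W^\top KFu. \tag{18}$$

Suppose also that, for $p=\nabla V_*(u)$ and some diagonal $\Sigma$ with entries $\pm1$,

$$\bar p<2Wu,\qquad|p^\top\Sigma(I+K)Fu|<\bar p^\top Fu-u^\top Su. \tag{19}$$

Then, for every sufficiently small $\varepsilon$, some system in $\mathcal C_\varepsilon$ with $d_k=r_k$ has a nonzero periodic solution.

*Proof:* Put $w=2\lambda Wu$, $\varphi=\lambda Fu$ and $\nu=(I+K)\varphi$. Choose $\lambda<1$ close to $1$, $s>u^\top Su$ close to $u^\top Su$, and a small $\mu>0$, so that

$$\bar p\le w,\qquad\mu-w^\top K\varphi\le-s,\qquad\mu+|p^\top\Sigma\nu|-\bar p^\top\varphi\le-s. \tag{20}$$

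Let $\phi_*=-\mathrm{diag}(\mathrm{sgn}\,p)\varphi$.

*Step 1: the orbit.* Let $\chi$ be the indicator of $[h,\infty)$, and solve

$$v(t)=\chi(t)\varphi+\int_0^tN(t,\theta)v(\theta)\,d\theta.$$

The Neumann series shows that $v(t+jT)$ increases to $H(t)\varphi$ as $j\to\infty$. Hence $\int_0^tv=t\nu+o(t)$. For a large multiple $L$ of $T$, define a $2L$-periodic function $y$ by

$$y(t)=\Sigma\int_0^tv,\qquad y(L+t)=\Sigma\int_t^Lv,\qquad0\le t\le L.$$

Put $\Theta(t)=(-1)^j\chi(t-jL)\Sigma$ on $[jL,(j+1)L)$. Each component of $y$ is monotone on each half period and is at rest during its first $h$ time units. Therefore

$$\dot y=\Theta(t)\Big(\varphi+\sum_kM_k\,\overline{y-y_{d_k}}\Big). \tag{21}$$

*Step 2: a correction of the Lyapunov function.* We construct a smooth bounded function $b(t,\zeta)$ with

$$\overline{p+\nabla b}\le w,\qquad\partial_tb+(p+\nabla b)^\top\phi\le-s. \tag{22}$$

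These inequalities are to hold everywhere for $\phi=\phi_*$, and for every $\phi$ with $\bar\phi\le\varphi$ in the tube $|\zeta-y(t)|\le1$.

Let $y_j(t)$ be affine with slope $(-1)^j\Sigma\nu$, with $y_j(jL)=0$ for even $j$ and $y_j(jL)=L\Sigma\nu$ for odd $j$. On $[jL,(j+1)L+1]$ we have $|y-y_j|\le\varrho$, where $\varrho=o(L)$ is independent of $j$. Put $R=(|w|+|p|)(\varrho+1)$. Choose a smooth $\psi$ with $0\le\psi'\le1$, $|\psi|\le R+1$, and $\psi'=1$ on $[-R,R]$. With $w_j=(-1)^j\Sigma w$, define

$$b_j(t,\zeta)=\psi\big((w_j-p)^\top(\zeta-y_j(t))\big)-p^\top y_j(t)+\mu(t-jL).$$

Differentiation gives

$$(\partial_tb_j,\ p+\nabla b_j)=(1-\psi')\,(\mu-p^\top\dot y_j,\ p)+\psi'\,(\mu-w^\top\nu,\ w_j).$$

By (20), the first pair on the right satisfies (22) for $\phi_*$, and the second satisfies it whenever $\bar\phi\le\varphi$. For $t\in[jL,(j+1)L+1]$ we have $\psi'=1$ in the tube. So $b_j$ has the required properties on this interval.

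On $[jL,jL+1]$,

$$b_j-b_{j-1}\le2(R+1)+2|p||\nu|-\mu L.$$

Fix $L>1$ so large that the right side is negative. Let $\alpha$ be smooth and nondecreasing, equal to $0$ on $(-\infty,0]$ and to $1$ on $[1,\infty)$. On $[jL,(j+1)L]$ set

$$b=b_{j-1}+\alpha(t-jL)(b_j-b_{j-1}).$$

The constraints (22) are convex, and the extra term $\dot\alpha\,(b_j-b_{j-1})$ in $\partial_tb$ is nonpositive. Hence $b$ is as required.

*Step 3: the system.* Take a ball $\mathcal B$ around $u$ that excludes $0$ and on which $\bar x\ge\lambda u$, so that $\varphi\le F\bar x$. Let $\omega$ be a smooth cutoff with values in $[0,1]$, compactly supported in $\mathcal B$ and equal to $1$ near $u$. Define

$$V_1(t,x)=V_*(x)+\varepsilon\,\omega(x)\,b(t,\zeta),\qquad\zeta=(x-u)/\varepsilon.$$

Then

$$\partial_tV_1=\varepsilon\omega\,\partial_tb,\qquad\nabla V_1=p+\omega\nabla b+(\nabla V_*(x)-p)+O(\varepsilon).$$

The pair $(0,p)$ satisfies (22) for $\phi_*$. By convexity, so does $(\omega\partial_tb,\ p+\omega\nabla b)$. Recall that $w<2Wu$ and $s>u^\top Su$. Choose first $\mathcal B$ and then $\varepsilon$ small enough. Then $V_1\ge0$, inequality (3) holds, and the tube lies in $\{\omega=1\}$. Moreover, (2) and (4) hold with $(\varepsilon S,\varepsilon F)$ for each of the following vector fields:

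- $\varepsilon f_*(x)$ outside the support of $\omega$;
- $\varepsilon\phi_*$ in $\mathcal B$;
- $\varepsilon\Theta(t)\varphi$ in the tube.

Let $\omega_1$ be a cutoff supported in $\mathcal B$ and equal to $1$ on the support of $\omega$. Put $\omega_2=\max(0,1-|\zeta-y(t)|)$ and

$$f_0=\varepsilon\big[(1-\omega_1)f_*+\omega_1\big((1-\omega_2)\phi_*+\omega_2\Theta\varphi\big)\big],\qquad f=f_0+\Theta\sum_kM_k\,\overline{x-x_{d_k}}.$$

Assumption 2 holds by convexity, and Assumption 3 holds because $\bar\Theta\le I$. By (21), $x=u+\varepsilon y(t)$ is a periodic solution. It is nonzero for small $\varepsilon$. □

*Remark 4:* Suppose that (18) holds and that $(V_*,f_*)$ satisfies (2) and (3) strictly at $u$. Replace each of $S,W,F,M_k$ by two diagonal copies of itself. Then (19) holds automatically at $(u,u)$ with $\Sigma=\mathrm{diag}(I,-I)$, because the left side of its second inequality vanishes. Hence, in this situation, no valid global stability test for slow plants can accept the data if it is unaffected by duplication, as (8) and (10) are.

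## IV. CASE STUDY

We consider the two-link robot arm of [1], [2], with state $x=(e_1,\dot e_1,e_2,\dot e_2)$. Its non-networked error dynamics are $\ddot e_i+\alpha\dot e_i+\beta e_i=0$, with $\alpha=2.55$ and $\beta=3.16$. The data of [1] are $S=0.8035\,I$ and

$$W=I_2\otimes\begin{bmatrix}0.9796&0.1271\\0.1271&0.2074\end{bmatrix},\qquad F=I_2\otimes\begin{bmatrix}0&1\\3.16&2.55\end{bmatrix},$$

$$M=\begin{bmatrix}0&0&0&0\\51.7955&35.7&242.2&13.8\\0&0&0&0\\143.6757&106.2&681.5523&27.4\end{bmatrix}.$$

These matrices were obtained numerically in [1], and we take them as given. Our conclusions apply to closed loops that satisfy the assumptions with them.

In each control cycle $[t_j,t_{j+1})$, of varying length at most $T$, both sensors are polled and both actuators are then updated. So we may take $r_k(t)=t-t_{j-1}$ on $[t_j,t_{j+1})$. Only the consequence $d_k\le2T$ is used in [1].

*Application of Theorem 2.* Here $\rho(M)\approx70.06$. For $T\rho(M)<\ln2$, the matrix $E(\sigma)=e^{M\sigma}(2I-e^{MT})^{-1}$ is nonnegative and nondecreasing, and

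$$E(\sigma)=I+M\int_0^TE+M\int_0^\sigma E. \tag{23}$$

Minimality in (6) gives $H(t)\le E(t-t_j)$ and $\tilde H(t)\le E(t_{j+1}-t)$ on the $j$th cycle. Let $K_T$ be the mean of $E-I$ on $[0,T]$. This is the mean gain when all cycles have length $T$.

By (23), each entry of $E-I$ increases from some value $c$ to $2c$. Let $k$ be its mean. The entry minus $k$ has a nonpositive integral over every $[0,\sigma]$. Over any other subinterval its integral is at most $T(2c-k)(k-c)/c\le Tk/4$, the case $c=0$ being trivial. A time interval, cut at the $t_j$, has at most one piece of the second kind. Hence (13) holds with $K_T$ and $\tau=T/4$.

Averaging (23) and using monotonicity gives $K_T\le\frac32TM(I+K_T)$. We may therefore take

$$K=(I-\tfrac32TM)^{-1}-I,\qquad B=(I-2TM)^{-1},\qquad\tau=T/4.$$

For $T=1.05$ ms,

$$\mathrm{He}(W^\top KF)\le\begin{bmatrix}0.0513&0.0743&0.0844&0.1846\\ *&0.1059&0.1083&0.2531\\ *&*&0.0397&0.2005\\ *&*&*&0.5489\end{bmatrix}.$$

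The matrix on the right maps $u=(0.3334,0.4576,0.366,1)$ to a vector below $0.8u$, so its norm is below $0.8$. Also $\|\mathrm{He}(BF)\|<12.3$, so the remainder in (14) has norm below $0.0027$. The sum is less than $0.8035$, and the system is GES.

*Application of Theorem 4.* Let all cycles have length $T=1.06$ ms. The expansion

$$K_T=\tfrac32TM+\tfrac{13}6(TM)^2+\tfrac{25}8(TM)^3+\tfrac{541}{120}(TM)^4+\cdots$$

has positive coefficients. For the same $u$, it gives $2u^\top W^\top K_TFu>1.169>u^\top Su$.

Take $V_*=1.001\,x^\top Wx$ with the linear error dynamics, and enlarge $W$ by 0.2% in (3). This absorbs the rounding of the data and makes (3) strict at $u$. For $\Sigma=\mathrm{diag}(1,1,1,-1)$, the two sides of the second inequality in (19) are below $0.8$ and above $2.6$. Up to this enlargement of $W$, the threshold for slow plants therefore lies between 1.05 ms and 1.06 ms.

*Use of the linear error dynamics.* Theorem 4 concerns the whole class defined by the assumptions. More can be proved for a particular plant. We illustrate this by a small-gain argument in the spirit of [15].

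Write $\ddot e_i+\alpha\dot e_i+\beta e_i=g_i$. With $\kappa_1=0.45$ and $\kappa_2=0.93$, define $U_i\ge0$ and $z_i\ge0$ by

$$U_i=\alpha\dot e_i^2+2\beta(1-\kappa_i)e_i\dot e_i+\alpha\beta e_i^2,\qquad z_i^2=\big(\alpha^2-2\beta(1-\kappa_i)\big)\dot e_i^2+(1-\kappa_i^2)\ddot e_i^2.$$

Expansion gives

$$\dot U_i=g_i^2-z_i^2-(\beta e_i+\kappa_i\ddot e_i)^2. \tag{24}$$

For $g=(g_1,g_2)$, inequality (5) and the Cauchy–Schwarz inequality give

$$\bar g(t)\le\begin{bmatrix}50&106\\145&287\end{bmatrix}\int_{t-r_1(t)}^tz.$$

This matrix is self-adjoint for the norm $|z|_*^2=145z_1^2+106z_2^2$, and its norm is $340$. Put $\nu(\theta)=2T-(\theta-t_j)$ on the $j$th cycle, and $a(t)=\int_{t-r_1(t)}^t\nu$. Then

$$|g(t)|_*^2\le340^2a(t)\int_{t-r_1(t)}^t\frac{|z(\theta)|_*^2}{\nu(\theta)}\,d\theta.$$

With $\sigma=(\theta-t_j)/T\in[0,1]$, integration gives

$$\int_{J_1(\theta)}a\le T^3\big(\tfrac{14}3-\tfrac32\sigma-\sigma^2+\tfrac16\sigma^3\big)\le\tfrac52T^2\nu(\theta).$$

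Take $U=145U_1+106U_2$. Define $R_1$ by $\dot x^\top R_1(t,\theta)\dot x=340^2a(t)|z|_*^2/\nu(\theta)$, and let the other $R_k$ vanish. By (24), inequality (9) holds if $\frac52(340T)^2<1$. So Lemma 1 gives GES for $T=1.86$ ms. With $r_k=2T$ and $\nu=1$, the same argument requires $680T<1$, which allows $T=1.47$ ms.

TABLE I. CERTIFIED BOUNDS ON THE CONTROL CYCLE

| Method | Bound on $T$ |
|---|---|
| Lemma 1 with the linear error dynamics and the cycle structure | 1.86 ms |
| Lemma 1 with the linear error dynamics and only $d_k\le2T$ | 1.47 ms |
| Theorem 2 with the matrices of [1] and the cycle structure | 1.05 ms |
| [1] | 0.7915 ms |
| [2], as reported in [1] | 0.15 ms |
| [3], as reported in [1] | 0.033 ms |

## V. CONCLUSION

The stability theorem of [1] is a special case of a condition that follows the delays in time. For slow plants, a single inequality on the mean gain suffices, including for unbounded stationary ergodic delays with an exponential moment condition. For periodic delays and under (19), this inequality is also necessary for stability of the whole class, apart from the boundary case. We have not proved a converse for random delays, and the constant $\varepsilon_0$ in Theorem 3 is not explicit.
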